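# Design-Based Inference without Homophily: How Geometry Sets the Price of an Unknown Interference Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for the average marginalized effect in Bernoulli experiments when interference has a finite but unknown range and effects are arbitrarily heterogeneous. Nodes lie in a metric space with bounded neighborhoods, and outcomes have bounded average fourth moments. We give a variance kernel that is positive semidefinite for every metric. If neighborhoods grow subexponentially and the variance is nondegenerate, the resulting interval is asymptotically valid without homophily or a known range, and exact under constant effects. We then determine what any procedure can achieve. With fair coins, we measure a valid confidence set by its expected length in a Gaussian experiment with a constant effect and no interference. After passing to a subsequence, the smallest ratio to the oracle length is given by linear programs that depend only on the sizes of the geometry's giant expanders. It is one exactly when there are none, and infinite exactly when one contains almost every node. For a known range and fair coins, we find the minimax error of conservative variance estimation under constant effects on every geometry, up to constants and an additive $N^{-1/2}$. On a planar grid it is of order $N^{-1/3}$, whereas homophily permits $N^{-1/2}$.

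## 1 Introduction

Suppose that conservation payments are randomly assigned to villages, and that forest loss is measured on a ring around each village. A payment can change outcomes on other villages' rings. Wang, Samii, Chang and Aronow (2025) show that the difference in means nevertheless estimates a causal quantity, the average marginalized effect (AME), without a model of spillovers.

Their confidence interval needs more. It uses the spatial HAC estimator of Conley (1999), which estimates the variance plus a quadratic form in the unobserved node-level effects. The analyst must choose a cutoff that covers the range of dependence. The analyst must also assume *homophily*, meaning that this quadratic form is nonnegative. Their alternative variance estimators avoid the sign problem by accepting an upward bias. They note that they know of no general way to build an exact positive semidefinite HAC estimator for an arbitrary metric.

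We ask whether homophily and the known range can both be dropped without losing precision. The answer is determined by the arrangement of the nodes. We assume Bernoulli assignment, bounded neighborhoods and bounded average fourth moments.

First, we construct a positive semidefinite kernel from any distance matrix. Under subexponential neighborhood growth and a nondegenerate variance, it makes the HAC interval asymptotically valid for every finite range, and exact under constant effects (Propositions 2 and 3).

Second, our main result concerns all confidence sets that are valid for every finite range (Proposition 4). With fair coins, we determine their smallest asymptotic expected length in a Gaussian experiment with no interference. Along a subsequence, every geometry separates into *giants*, which are large sets with no sparse balanced cut, and a remainder that can be cut into small pieces. Each giant acts as a single observation with unknown variance, however many nodes it has. Without giants, validity costs nothing. If one giant holds almost all nodes, as in a random regular graph, no valid confidence set has root-$N$ length in that experiment. The difference in means is still root-$N$ consistent there.

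Third, for a known range and fair coins, a semidefinite program gives the minimax rate at which a conservative variance estimator can be accurate under constant effects (Propositions 5 and 6). The rate is $N^{-1/3}$ on a planar grid. Over all metrics of quadratic growth it is $(\log^2N/N)^{1/3}$, which our kernel attains.

Three lines of research are close to ours. The first concerns conservative variance estimation under interference (Sävje, Aronow and Hudgens, 2021; Harshaw, Middleton and Sävje, 2021; Leung, 2022; Gao and Ding, 2023; Park and Wager, 2026). Xu and Wooldridge (2022) and Yap (2026) study when HAC estimators are conservative with heterogeneous means. Park and Jung (2026) study minimax covariance estimation on dependency graphs with unknown means. Kandiros, Harshaw and Sävje (2026) use priors on potential outcomes, as we do, to prove lower bounds for point estimation.

The second concerns clusters. Leung (2023), the closest antecedent of our main result, shows that cluster-robust methods on networks require clusters of low conductance, and relates their existence to the Laplacian spectrum. Our bounds apply to all procedures. Our limit problem resembles that of Ibragimov and Müller (2010), but allows unequal means.

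The third concerns kernels and geometry. Positive semidefinite kernels go back to Newey and West (1987), and Kojevnikov (2021) builds them from overlapping neighborhoods. Ours adapts the slowly varying unit vectors used in work on property A (Tu, 2001). Giants are essentially the asymptotic expanders studied by Khukhro, Li, Vigolo and Zhang (2021). We claim no novelty for the graph-theoretic arguments behind Proposition 1.

Sections 2–4 give the setting, definitions and assumptions. Section 5 states the main results and Section 6 gives extensions. Proofs are in the appendix.

## 2 Setting

There are $N$ intervention nodes with a known metric $d_{ij}$, such as Euclidean, least-cost or network distance. A *geometry* is a sequence of such spaces in which every ball of radius $s$ has at most $D(s)$ nodes, where $D(s)<\infty$ does not depend on $N$. This is the spacing condition of Wang et al.

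Node $i$ receives treatment $Z_i\in\{0,1\}$ with probability $p$. Fix a ring distance, and let $\mu_i=\mu_i(\mathbf Z)$ be the average outcome on the ring around node $i$. A *population* is a list of functions $\mu_i:\{0,1\}^N\to\mathbb R$. Put

$$\xi_i=\frac{Z_i}{p}-\frac{1-Z_i}{1-p},\qquad e_i=\xi_i\mu_i,\qquad \tau_i=\mathrm E e_i,\qquad \theta=\frac1N\sum_i\tau_i .$$

Then $\tau_i$ is the marginalized effect of node $i$, and $\theta$ is the AME. Effects are *constant* if all $\tau_i$ equal $\theta$. The Horvitz–Thompson estimator is the mean $\bar e$. The Hájek estimator is the difference $\hat\theta=\hat\mu^1-\hat\mu^0$ between the treated and control means of $\mu_i$.

A procedure observes $\mathbf Z$ and the realized $\mu_i$, and may be randomized. Our lower bounds place no constraints across the ring averages of different nodes. If the rings are disjoint up to null sets, any list of averages comes from an outcome surface that is constant on each ring and zero elsewhere. The lower bounds then also cover procedures that use the whole surface. Examples are distance zero and exact circles in the plane.

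## 3 Defining the profile of a geometry

A sequence of partitions is *thin* if, for each fixed $s$, it separates only $o(N)$ pairs of nodes at distance at most $s$. A sequence of sets $S$ with $\liminf|S|/N>0$ is a *giant* if no subsequence has a thin split of $S$ into two parts whose sizes are both of order $N$.

A geometry has *profile* $m_1\ge m_2\ge\cdots\ge0$ if some thin partition has a $k$th largest cell of size $(m_k+o(1))N$ for every $k$, and each cell with $m_k>0$ is a giant.

Let $G_h$ be the graph joining distinct nodes at distance at most $h$. The *spectral gap* of a graph is the second smallest eigenvalue of its Laplacian.

**Proposition 1 (Profiles).**

(i) Every geometry has a subsequence with a profile. A profile, when it exists, is unique.

(ii) Let $S$ be a giant and $0<\epsilon<1/4$. There are $h,\gamma>0$ such that, for large $N$, some $S'\subset S$ with $|S'|\ge(1-\epsilon)|S|$ induces a subgraph of $G_h$ with spectral gap at least $\gamma$.

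Conversely, a sequence of expanders on a positive fraction of the nodes is a giant. Grids have $m_1=0$. Random regular graphs of fixed degree at least three are expanders with high probability (Bollobás, 1988), which gives $m_1=1$.

## 4 Inferential assumptions

**C1 (Bernoulli design).** The $Z_i$ are independent, and $p\in(0,1)$ is fixed.

**C2 (Moments).** $N^{-1}\sum_i\mathrm E\mu_i^4\le B$ for a constant $B$.

**C3 (Finite range).** For a constant $h$, each $\mu_i$ depends only on the $Z_j$ with $d_{ij}\le h$.

Up to a factor of two in $h$, C3 is the local interference condition of Wang et al. Their homophily condition, which we do not impose, reads

$$\sum_{i,j:\,d_{ij}\le2h}(\tau_i-\theta)(\tau_j-\theta)\ge0.\tag{1}$$

Our validity result also allows a weaker form of C3. Let $\mathcal F_i(s)$ be generated by the treatments within distance $s$ of $i$.

**C3′ (Summable decay).** There are a fixed $h_0$ and a fixed nonincreasing function $\psi\to0$ such that $\|\mu_i-\mathrm E[\mu_i\mid\mathcal F_i(s)]\|_2\le\psi(s)$ for $s\ge h_0$, and $\sup_{N,i}\sum_j\psi(d_{ij}/3)<\infty$.

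Fix $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ normal quantile. Confidence sets $\mathcal C_N$ are *honest* if $\liminf\Pr(\theta\in\mathcal C_N)\ge1-\alpha$ along every sequence of populations satisfying C2 and C3. The procedure is not told $h$ or $B$. Equivalently, coverage holds uniformly for each fixed pair $(h,B)$.

We measure the cost of honesty in a simple *reference experiment*, in which

$$p=\tfrac12,\qquad \mu_i=\tfrac12g_i+\theta(Z_i-\tfrac12),\qquad g_i\ \text{independent }N(0,1).$$

Here there is no interference and the effect is constant. The $e_i$ are independent $N(\theta,1)$, and the oracle interval $\bar e\pm z/\sqrt N$ has length $2z/\sqrt N$. The *price* of the geometry is

$$\Pi=\inf_{\mathcal C_N\text{ honest}}\ \limsup_{N\to\infty}\ \sup_{|\theta|\le1}\frac{\sqrt N\,\mathrm E_\theta|\mathcal C_N|}{2z},$$

where $|\cdot|$ is Lebesgue measure and $\mathrm E_\theta$ refers to the reference experiment.

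## 5 Estimation and inference

Call a sequence of positive semidefinite $N\times N$ matrices $K$ with unit diagonal *admissible* if

$$\|K\|_F=o(N),\qquad\sum_{i,j:\,d_{ij}\le s}(1-K_{ij})=o(N)\quad\text{for each fixed }s.$$

Here $\|\cdot\|_F$ is the Frobenius norm. For a bandwidth $b>0$, define

$$K^b_{ij}=\frac{\sum_k e^{-(d_{ik}+d_{jk})/b}}{\big(\sum_k e^{-2d_{ik}/b}\big)^{1/2}\big(\sum_k e^{-2d_{jk}/b}\big)^{1/2}}.\tag{2}$$

**Proposition 2 (A kernel for arbitrary metrics).**

(i) For every metric, $K^b$ is positive semidefinite and $0\le1-K^b_{ij}\le d_{ij}^2/(2b^2)$.

(ii) If $\log D(s)=o(s)$, then $K^b$ is admissible when $b\to\infty$ slowly enough. If $D(s)=O(s^2)$, then $\|K^b\|_F^2\le CNb^2\log^2b$ for $b\ge2$. In that case any $b\to\infty$ with $b\log b=o(\sqrt N)$ suffices.

(iii) A geometry with a profile has admissible kernels if and only if $m_1=0$.

Let $N_1$ and $N_0$ be the arm sizes. The HAC estimator of $N\,\mathrm{Var}(\hat\theta)$ is

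$$\hat V=\frac{\hat e^\top K\hat e}{N},\qquad\hat e_i=\Big(\frac{NZ_i}{N_1}-\frac{N(1-Z_i)}{N_0}\Big)(\mu_i-\hat\mu^{Z_i}).$$

Write $\bar\mu^t=N^{-1}\sum_i\mathrm E[\mu_i\mid Z_i=t]$, $\tilde e_i=\xi_i(\mu_i-\bar\mu^{Z_i})$ and $\sigma_{\rm HA}^2=N^{-1}\mathrm{Var}(\sum_i\tilde e_i)$.

**Proposition 3 (Validity without homophily).** Assume C1, C2 and either C3 or C3′, and let $K$ be admissible. Then $\hat V\ge\sigma^2_{\rm HA}-o_p(1)$. Under constant effects, $\hat V=\sigma^2_{\rm HA}+o_p(1)$. If $\sigma^2_{\rm HA}$ is bounded away from zero, the interval $\hat\theta\pm z(\hat V/N)^{1/2}$ has asymptotic coverage at least $1-\alpha$, and exactly $1-\alpha$ under constant effects.

Under quadratic growth, C3′ holds for any polynomial decay exponent above two. The corresponding result of Wang et al. uses an exponent above four, a bandwidth $o(N^{1/6})$ and a homophily condition.

We now turn to all procedures. Let $q=0$, or let $q\ge1$ satisfy $m_q>0$. Put $w_k=m_k$ for $1\le k\le q$ and $w_0=1-\sum_{k=1}^qm_k$, dropping coordinate zero if $w_0=0$. Under $\mathrm E_{\vartheta,v}$, let $X$ have independent coordinates $X_k\sim N(\vartheta_k,v_kw_k)$. Define

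$$\Lambda_q=\inf_\varphi\ \frac1{2z}\int_{\mathbb R}\mathrm E_{tw,\mathbf 1}\,\varphi(X)\,dt.\tag{3}$$

The infimum is over measurable $\varphi$ with values in $[0,1]$ such that

$$\mathrm E_{\vartheta,v}\,\varphi(X)\ge1-\alpha\quad\text{whenever}\quad\sum_k\vartheta_k=0,\ \ \text{all }v_k>0,\ \ v_0\le1.\tag{4}$$

This linear program describes a normal means problem. Each of the $q$ giants gives one observation of unknown variance, and the remainder gives one observation with a known variance bound. The function $\varphi$ is the acceptance probability of a test. The integral in (3) is the expected length of the set obtained by inverting it (Pratt, 1961).

**Proposition 4 (The price of an unknown range).** Let $p=1/2$, and let the geometry have profile $(m_k)$. Then

$$\Pi=\sup_q\Lambda_q .$$

Moreover:

(i) $\Pi=1$ if $m_1=0$, and $\Pi>1$ otherwise.

(ii) $c_\alpha(1-m_1)^{-1/2}\le\Pi\le C_\alpha(1-m_1)^{-1/2}$, for positive constants that depend only on $\alpha$. In particular, $\Pi=\infty$ if and only if $m_1=1$.

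(iii) If $m_1=\cdots=m_q=1/q$ with $q\ge2$, then

$$\Pi\ge\frac{t_{q-1}}z\,\mathrm E\sqrt{\chi^2_{q-1}/(q-1)},$$

where $t_{q-1}$ is the $1-\alpha/2$ quantile of Student's distribution.

With two equal giants and $\alpha=0.05$, part (iii) gives $\Pi>5$.

The mechanism is as follows. Repeated local averaging on an expander damps every pattern except the constant one. Finite-range interference can therefore make the total over a giant very noisy while adding little noise to its other contrasts. Fixed differences in effects can supply the missing variation in those contrasts. The data then look like independent observations with a shifted mean.

## 6 Extensions

### 6.1 A known range

Now fix $h$, and let $\sigma^2=N\,\mathrm{Var}(\bar e)$. An estimator $\tilde V$, of any form, is *conservative* if $\mathrm E\tilde V\ge\sigma^2$ for every population of range $h$.

Its risk is the supremum of $\{\mathrm E(\tilde V-\sigma^2)^2\}^{1/2}$ over fixed or random populations with range $h$, constant effects and $\max_i\mathrm Ee_i^4\le3$. For a random population, these two expectations include the draw of the population. Let $R_N$ be the infimum of the risks of conservative estimators. With $L$ the Laplacian of $G_h$, put

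$$\rho_N=\frac1N\min\big\{\operatorname{tr}(LK)+\|K\|_F:\ K\succeq0,\ K_{ii}=1\big\}.\tag{5}$$

**Proposition 5 (Minimax conservative variance estimation).** Let $p=1/2$. For every $N$ and every metric,

$$\frac{\rho_N}{6D(h)}-\sqrt{\frac2N}\ \le\ R_N\ \le\ C\rho_N,$$

where $C$ depends only on $D(h)$. If conservativeness is required only of populations satisfying (1), risk $O(N^{-1/2})$ is attainable on every geometry.

**Proposition 6 (Rates).** Let $p=1/2$ and fix $h\ge1$.

(i) Every geometry in Euclidean $\mathbb R^\nu$ has $R_N=O(N^{-2/(4+\nu)})$. On the grid $\{1,\dots,n\}^\nu$, this is the exact order.

(ii) Every geometry with $D(s)=O(s^2)$ has $R_N=O((\log^2N/N)^{1/3})$. This bound is attained using kernel (2) with $b=(N/\log^2N)^{1/6}$. For some such geometry, it is the exact order.

On the line, (i) gives $N^{-2/5}$, the best rate for positive semidefinite kernels in Andrews (1991). In the present problem, no conservative estimator improves on that rate.

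### 6.2 Binary outcomes

The preceding lower bounds use Gaussian outcomes. The loss of root-$N$ length on a single giant also occurs with bounded outcomes.

**Proposition 7 (Binary outcomes).** Let $p=1/2$, $m_1=1$ and $\alpha<1/2$. Suppose intervals $\mathcal C_N$ are honest for populations with values in $\{\pm1/2\}$. There are laws $Q_N$ on $\{\pm1/2\}^2$ such that $\sqrt N\,\mathrm E|\mathcal C_N|\to\infty$ when there is no interference and the nodes' pairs of potential outcomes are drawn independently from $Q_N$.

## 7 Conclusion

Under subexponential growth and our moment and nondegeneracy conditions, inference on the AME needs neither homophily nor a known range. It is enough to use kernel (2) in the usual variance formula. On geometries with giants, honesty has a cost that no procedure avoids, and Proposition 4 determines it in the reference experiment.

Our lower bounds are proved for fair coins and unconstrained ring averages. Apart from Proposition 7, they use outcomes that are not uniformly bounded. We have not examined finite-sample bandwidth choice by simulation.

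## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *J. Econometrics* 92.

Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

Harshaw, C., Middleton, J. and Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Khukhro, A., Li, K., Vigolo, F. and Zhang, J. (2021). On the structure of asymptotic expanders. *Adv. Math.* 393.

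Kojevnikov, D. (2021). The bootstrap for network dependent processes. arXiv:2101.12312.

Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. *Ann. Math. Statist.* 19.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Leung, M. P. (2023). Network cluster-robust inference. *Econometrica* 91.

Mohar, B. (1989). Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B* 47.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

Park, B. and Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

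Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surv.* 8.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.

Tu, J.-L. (2001). Remarks on Yu's "property A" for discrete metric spaces and groups. *Bull. Soc. Math. France* 129.

Wang, Y., Samii, C., Chang, H. and Aronow, P. M. (2025). Design-based inference for spatial experiments under unknown interference. *Ann. Appl. Stat.* 19. arXiv:2010.13599.

Xu, R. and Wooldridge, J. M. (2022). A design-based approach to spatial correlation. arXiv:2211.14354.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

## Appendix A: Analytical Results

For vectors, $|\cdot|$ is the Euclidean norm. For a symmetric matrix $M$, $M_+$ is its positive part. We write $P_S$ for the orthogonal projection onto the indicator vector of $S$.

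When $p=1/2$, put $\chi_i=2Z_i-1$. Since $\mu_i=\chi_ie_i/2$, we may specify a population through the functions $e_i(\mathbf Z)$. If $g$ is a standard normal vector independent of $\mathbf Z$, so is the coordinatewise product $\chi\circ g$.

### A.1 Proof of Proposition 1

(i) Let $H_N(k)$ be the minimum of $\sum_c(|c|/N)^2$ over partitions into cells $c$ that separate at most $N/k$ pairs at distance at most $k$. It is nondecreasing in $k$. Pass to a subsequence on which $H_N(k)\to H(k)$ for every integer $k$, and let $H=\lim_kH(k)$. Every thin partition has $\liminf\sum_c(|c|/N)^2\ge H$.

Choose $k_N\to\infty$ so slowly that $H_N(k_N)\to H$. The minimizers form a thin partition, and its ordered cell shares converge along a further subsequence. A cell with positive limiting share must be a giant. Otherwise, splitting it would give a thin partition whose sum of squares stays below $H$ by a fixed amount along a subsequence.

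For uniqueness we use a grouping fact. If the largest piece of a partition has share $x$, the pieces can be grouped into two parts with shares at least $(1-x)/2$. To see this, add pieces until their share first reaches $(1-x)/2$.

It follows that any thin partition puts all but $o(N)$ nodes of a giant in one cell. Applying this in both directions matches the giant cells of any two partitions that define profiles.

(ii) There is an integer $k$ such that, for large $N$, every split of $S$ into parts of size at least $\epsilon|S|$ cuts more than $N/k$ edges of $G_k$. Otherwise, a diagonal subsequence would have a thin split.

Take a largest $A\subset S$ that has $|A|\le(1-\epsilon)|S|$ and at most $|A|/k$ edges to $S'=S\setminus A$. The empty set is allowed. Then $|A|<\epsilon|S|$.

Every nonempty $A'\subset S'$ with $|A'|\le|S'|/2$ has more than $|A'|/k$ edges to $S'\setminus A'$, since otherwise $A\cup A'$ would contradict maximality. Cheeger's inequality states that a graph with edge expansion $\iota$ and degrees at most $D$ has spectral gap at least $\iota^2/(2D)$ (see Mohar, 1989). Take $h=k$ and $\gamma=1/(2k^2D(k))$. ∎

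### A.2 Proof of Proposition 2

(i) The matrix $K^b$ is a Gram matrix of unit vectors. Let $f_{ik}=e^{-d_{ik}/b}$ and $x=d_{ij}/b$. The triangle inequality gives $e^{-x}\le f_{ik}/f_{jk}\le e^x$, so

$$f_{ik}^2+f_{jk}^2\le2\cosh(x)f_{ik}f_{jk}.$$

Sum over $k$ and apply the arithmetic–geometric mean inequality. This gives $K^b_{ij}\ge1/\cosh x\ge1-x^2/2$.

(ii) Under subexponential growth, $C_b=\sup_{N,i}\sum_ke^{-d_{ik}/(2b)}$ is finite. The denominator of (2) is at least one, and $d_{ik}+d_{jk}\ge(d_{ij}+d_{ik})/2$. Hence

$$0\le K_{ij}^b\le C_be^{-d_{ij}/(2b)},\qquad\|K^b\|_F^2\le\sum_{i,j}K^b_{ij}\le NC_b^2.$$

Together with (i), this proves admissibility when $b\to\infty$ and $C_b^2=o(N)$.

Under quadratic growth, $C_b\le Cb^2$. Nodes within distance $8b\log b$ contribute at most $Cb^2\log^2b$ to a row sum. For the other nodes $K^b_{ij}\le Ce^{-d_{ij}/(4b)}$, and these terms sum to at most $Cb^2$.

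(iii) If $m_1=0$, the indicator that two nodes share a cell is admissible. If $m_1>0$, take $S'$ from Proposition 1(ii), and suppose $K_{ij}=\langle u_i,u_j\rangle$ is admissible. The spectral gap gives $\sum_{i\in S'}|u_i-\bar u|^2=o(N)$, where $\bar u$ is the mean over $S'$. So the average entry of $K$ on $S'\times S'$ tends to one, contradicting $\|K\|_F=o(N)$. ∎

### A.3 Quadratic forms and proof of Proposition 3

Write $i\sim j$ if some node is within distance $h$ of both $i$ and $j$. Each node has at most $\Delta=D(h)^2$ such neighbors, including itself.

Let $y_i=a_i+\varepsilon_i$, indexed by any set of nodes, be $\mathcal F_i(h)$-measurable with mean $a_i$ and variance $\sigma_i^2$. Their covariance matrix $\Sigma$ vanishes unless $i\sim j$. Therefore $\Sigma\preceq\Delta\operatorname{diag}(\sigma_i^2)$.

**Lemma A.1.** Let $K$ be symmetric with unit diagonal and $|K_{ij}|\le1$. Put $r_i=\sum_{j\sim i}(1-K_{ij})$ and $F=\sum_{i,j}K_{ij}^2\sigma_i^2\sigma_j^2$. Then:

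(a) $|\mathrm E\varepsilon^\top K\varepsilon-\mathbf 1^\top\Sigma\mathbf 1|\le\sum_ir_i\sigma_i^2$.

(b) $\mathrm{Var}(\varepsilon^\top K\varepsilon)\le2\Delta^2F+C\Delta^3\sum_i\mathrm E\varepsilon_i^4$.

(c) If $K\succeq0$, then $y^\top Ky\ge\varepsilon^\top K\varepsilon-\zeta$ for some $\zeta\ge0$ with $\mathrm E\zeta\le\Delta\sqrt F$.

*Proof.* Part (a) follows from $|\Sigma_{ij}|\le(\sigma_i^2+\sigma_j^2)/2$. The variance in (b) equals

$$2\operatorname{tr}(K\Sigma K\Sigma)+\sum_{i,j,k,l}K_{ij}K_{kl}\operatorname{cum}(\varepsilon_i,\varepsilon_j,\varepsilon_k,\varepsilon_l).$$

Using $\Sigma\preceq\Delta\operatorname{diag}(\sigma_i^2)$ twice bounds the trace by $\Delta^2F$. A joint cumulant vanishes unless its indices are connected under $\sim$. Each node belongs to at most $C\Delta^3$ connected quadruples, and each cumulant is bounded by a constant times the sum of the four fourth moments.

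For (c), if $a^\top Ka=0$ then $Ka=0$, and we take $\zeta=0$. Otherwise, completing the square gives the inequality with $\zeta=(a^\top K\varepsilon)^2/a^\top Ka$. Its mean is at most $\|K^{1/2}\Sigma K^{1/2}\|_{\rm op}\le\{\operatorname{tr}(K\Sigma K\Sigma)\}^{1/2}$. ∎

**Lemma A.2.** Suppose $\sum_i\mathrm Ey_i^4=O(N)$, $K$ is admissible and $|\hat y-y|=O_p(1)$. Then

$$N^{-1}\hat y^\top K\hat y\ge N^{-1}\mathbf 1^\top\Sigma\mathbf 1-o_p(1).$$

If $a=0$, equality holds up to $o_p(1)$.

*Proof.* By Cauchy–Schwarz, $F\le\|K\|_F\sum_i\sigma_i^4=o(N^2)$. Since $0\le r_i\le2\Delta$ and $\sum_ir_i=o(N)$, it also gives $\sum_ir_i\sigma_i^2=o(N)$. Lemma A.1 now proves the claims for $y$.

The map $y\mapsto(y^\top Ky/N)^{1/2}$ is a seminorm. Replacing $y$ by $\hat y$ changes it by at most $(\|K\|_F/N)^{1/2}|\hat y-y|=o_p(1)$. Finally, $\mathbf 1^\top\Sigma\mathbf 1=O(N)$. ∎

We use the dependency-graph central limit theorem (Ross, 2011, Section 3.2). If $V=\mathrm{Var}(\sum_i\varepsilon_i)>0$, the Wasserstein distance from $V^{-1/2}\sum_i\varepsilon_i$ to $N(0,1)$ is at most

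$$C\Big\{\Delta^2V^{-3/2}\sum_i\mathrm E|\varepsilon_i|^3+\Delta^{3/2}V^{-1}\Big(\sum_i\mathrm E\varepsilon_i^4\Big)^{1/2}\Big\}.$$

Under our moment bound, $N^{-1/2}\sum_i\varepsilon_i$ therefore has a normal limit whenever its variance converges. If the limiting variance is zero, this follows from Chebyshev's inequality.

*Proof of Proposition 3.* First assume C3. The sums $\sum_iZ_i(\mu_i-\bar\mu^1)$ and $\sum_i(1-Z_i)(\mu_i-\bar\mu^0)$ have mean zero and variance $O(N)$. Also $N_1/N=p+O_p(N^{-1/2})$. Hence $\hat\mu^t-\bar\mu^t=O_p(N^{-1/2})$, and

$$\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_i\tilde e_i+o_p(1),\qquad|\hat e-\tilde e|=O_p(1).\tag{6}$$

Since $\mathrm E\tilde e_i=\tau_i-\theta$, Lemma A.2 and the central limit theorem give all the claims.

Under C3′, take $h>h_0$ and put $u_i=\tilde e_i-\mathrm E[\tilde e_i\mid\mathcal F_i(h)]$. Then $\mathrm Eu_i=0$ and $\|u_i\|_2\le C\psi(h)$.

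If $s=d_{ij}/3\ge h$, the variables $\mathrm E[u_i\mid\mathcal F_i(s)]$ and $\mathrm E[u_j\mid\mathcal F_j(s)]$ are independent. They approximate $u_i$ and $u_j$ within $C\psi(s)$ in $L^2$. Thus

$$|\mathrm{Cov}(u_i,u_j)|\le C\psi(h)\psi(d_{ij}/3).$$

For $s<h$, the same bound follows from Cauchy–Schwarz and monotonicity of $\psi$. Summing rows gives $\|\mathrm{Cov}(u)\|_{\rm op}\le C\psi(h)$.

The same argument applies to the two armwise sums, so (6) still holds. Both $N^{-1}\mathrm Eu^\top Ku$ and $N^{-1}\mathrm{Var}(\sum_iu_i)$ are at most $C\psi(h)$. Apply Lemma A.2 and the central limit theorem to $\tilde e-u$, use the seminorm triangle inequality, and let $N\to\infty$ and then $h\to\infty$. ∎

### A.4 The lower bound in Proposition 4

Fix $q$. Let $S_1,\dots,S_q$ be the largest giant cells and $S_0$ the remaining nodes. If $w_0=0$, merge $S_0$ into $S_1$, which remains a giant. Put

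$$w_k^N=|S_k|/N,\qquad X(S)=N^{-1/2}\sum_{i\in S}e_i,\qquad X_k=X(S_k).$$

Let $\mathcal G_N(\vartheta,v)$ be the following law of the data. The vector $e$ is Gaussian, independent of $\mathbf Z$, and independent across the sets $S_k$. On $S_k$ it has constant mean $\vartheta_k\sqrt N/|S_k|$ and covariance $I+(v_k-1)P_{S_k}$.

Under this law the $X_k$ are independent $N(\vartheta_k,v_kw_k^N)$. They are independent of $\mathbf Z$ and of the within-set residuals, whose joint law does not involve $(\vartheta,v)$. The reference experiment is $\mathcal G_N(\sqrt N\theta w^N,\mathbf 1)$.

**Lemma A.3.** Let $\mathcal C_N$ be honest. Fix $v$ with positive entries and $v_0\le1$. Uniformly over bounded $\vartheta$, the probability under $\mathcal G_N(\vartheta,v)$ that $\sqrt N\mathcal C_N$ contains $\sum_k\vartheta_k$ is at least $1-\alpha-o(1)$.

*Proof.* Fix $\epsilon$. For each $k\ge1$, take $S_k'\subset S_k$ from Proposition 1(ii), with constants $h_k,\gamma_k$ and Laplacian $L_k$. Define block-diagonal matrices $T$ and $M$ as follows. On $S_k'$, put

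$$T=\sqrt{v_k}\Big(I-\frac{L_k}{2D(h_k)}\Big)^{\ell},\qquad M=(I-P_{S_k'})(I-T^2).$$

Choose the integer $\ell$, independently of $N$, so that $v_k\{1-\gamma_k/(2D(h_k))\}^{2\ell}\le1$ for each $k$. Then $T^2\preceq I$ on vectors orthogonal to the constants. Consequently,

$$M\succeq0,\qquad M\mathbf 1=0,\qquad M+T^2=I+(v_k-1)P_{S_k'}.$$

On $S_k\setminus S_k'$, put $T=I$ and $M=0$. On $S_0$, put $T=\sqrt{v_0}I$ and $M=(1-v_0)(I-P_{S_0})$.

Let $a$ be the mean of $e$ under $\mathcal G_N(\vartheta,v)$. Draw independent standard normal vectors $g,g'$, and define a population by

$$e(\mathbf Z)=a+M^{1/2}g'+T(\chi\circ g).\tag{7}$$

For every draw, the range is at most $\ell\max_kh_k$, or zero if $q=0$. Also $\tau=a+M^{1/2}g'$, so $\sqrt N\theta=\sum_k\vartheta_k$ exactly. Averaged over the draw, the $e_i$ are Gaussian with bounded means and variances. By Markov's inequality, C2 therefore holds with probability at least $1-C/B$. Honesty for every $B$ gives average coverage at least $1-\alpha-o(1)$.

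The averaged data law is $\mathcal G_N(\vartheta,v)$ with $P_{S_k'}$ in place of $P_{S_k}$. On each giant, the two covariances differ only on a subspace of dimension at most two. Their total variation distance depends only on $v_k$ and on the angle between the two indicator vectors. The squared cosine of that angle is $|S'_k|/|S_k|\ge1-\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

We now average over shifts, as in the Hunt–Stein argument. Let $f_N(x,u)$ be the conditional probability that $u\in\sqrt N\mathcal C_N$ given $X=x$. It is the same under all the laws $\mathcal G_N$. For $R>0$, put

$$\varphi_{N,R}(x)=\frac1{2R}\int_{-R}^Rf_N(x+uw^N,u)\,du.$$

Suppose $\sum_k\vartheta_k=0$. Lemma A.3, applied at $\vartheta+uw^N$, shows that $\varphi_{N,R}(X)$ has mean at least $1-\alpha-o(1)$ under $\mathcal G_N(\vartheta,v)$.

Let $\lambda_N=\sup_{|\theta|\le1}\sqrt N\,\mathrm E_\theta|\mathcal C_N|$. For fixed $A$ and large $N$, Fubini's theorem gives

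$$\int_{-A}^A\mathrm E_{\mathcal G_N(tw^N,\mathbf 1)}\varphi_{N,R}\,dt\le\frac1{2R}\int_{-R-A}^{R+A}\sqrt N\,\mathrm E_{t/\sqrt N}|\mathcal C_N|\,dt\le\Big(1+\frac AR\Big)\lambda_N.$$

Take subsequential weak-star limits in $L^\infty$, first as $N\to\infty$ and then as $R\to\infty$. The Gaussian densities converge in $L^1$, so the limit $\varphi$ satisfies (4). Letting $A\to\infty$ gives $2z\Lambda_q\le\limsup\lambda_N$. Hence $\Pi\ge\sup_q\Lambda_q$. ∎

### A.5 Lower bounds for the linear program

*Strict loss.* Put $Y=\sum_kX_k$ and $W=X-Yw$. Under $\mathrm E_{tw,\mathbf 1}$, $Y\sim N(t,1)$ is independent of $W$, whose law is free of $t$. Let $\bar\varphi(y)=\mathrm E\varphi(W+yw)$. The integral in (3) equals $\int\bar\varphi$, and (4) requires $\bar\varphi$ to have mean at least $1-\alpha$ under $N(0,1)$.

The Neyman–Pearson lemma gives $\int\bar\varphi\ge2z$, with equality only if $\varphi=\mathbf 1\{|Y|\le z\}$ almost everywhere. This function is feasible for $q=0$, so $\Lambda_0=1$. For $q\ge1$ it violates (4) when $v_1$ is large. A finite infimum in (3) is attained, by weak-star compactness and lower semicontinuity. Hence $\Lambda_q>1$ for $q\ge1$.

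*One large giant.* Take $q=1$. If $m_1=1$, then (4) gives $\int\varphi\ge(1-\alpha)\sqrt{2\pi v_1}$ for every $v_1$. So $\Lambda_1=\infty$.

Otherwise, use the coordinates $(W_1,Y)$, where $W_1=w_0X_1-w_1X_0$. This change of variables has Jacobian one. The integral in (3) is $\iint\varphi f$, where $f$ is the $N(0,w_0w_1)$ density evaluated at $W_1$.

Take $\vartheta=0$, $v_0=1$ and $v_1=1/w_0$. The joint density is then at most $1/(2\pi\sqrt{w_1})$, and $\mathrm{Var}(W_1)\le2w_0w_1$. Splitting at $|W_1|=A\sqrt{w_0w_1}$ gives

$$1-\alpha\le\frac2{A^2}+e^{A^2/2}\sqrt{\frac{w_0}{2\pi}}\iint\varphi f.$$

With $A^2=4/(1-\alpha)$, this proves $\Lambda_1\ge c_\alpha(1-m_1)^{-1/2}$.

*Equal giants.* We use a least favorable variance, in the manner of Lehmann and Stein (1948). The objective integrates $\varphi$ against a multiple of $\exp(-q|W|^2/2)$. Keep only the constraint with $\vartheta=0$ and all $v_k=v=1+t_{q-1}^2/(q-1)$. Its density is a multiple of $\exp\{-(q|W|^2+Y^2)/(2v)\}$.

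The region $Y^2\le(v-1)q|W|^2$ is an upper level set of the ratio of the second density to the first. It is also Student's acceptance region, so it has probability $1-\alpha$. By the Neyman–Pearson lemma it solves the relaxed problem. Its objective value is the bound in (iii). ∎

### A.6 The upper bound in Proposition 4

Assume $m_1<1$, since otherwise nothing remains to prove. We construct confidence sets for $\sqrt N\theta$, and put $Y=\sqrt N\bar e$.

To check honesty, it suffices to consider subsequences on which the relevant variances and shares converge. For disjoint unions $S,S'$ of cells, thinness, C2 and Cauchy–Schwarz give $\mathrm{Cov}(X(S),X(S'))\to0$. By the central limit theorem and the Cramér–Wold device, any fixed number of such centered sums converge to independent normals.

**Step 1: a two-part interval.** By the grouping fact in A.1, there is a union $A$ of cells whose share $a$ satisfies $(1-m_1)/3\le a\le1/2$ for large $N$. Let $z'$ be the $1-\alpha/4$ normal quantile, and put

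$$W=(1-a)X(A)-aX(A^c),\qquad I_\alpha=Y\pm\frac{2z'}\alpha\Big(1+\frac{|W|}a\Big).$$

Let $\sigma^2$ be the limiting variance of $Y$. If $\sigma=0$, coverage tends to one. Otherwise, the limiting standard deviation of $W$ is at least $a\sigma$. Whatever the mean of $W$, the bound on a normal density gives

$$\Pr(|W|\le\alpha a\sigma/2)\le\alpha/2+o(1).$$

Also $\Pr(|Y-\sqrt N\theta|>z'\sigma)\to\alpha/2$. Thus $I_\alpha$ is honest.

In the reference experiment $W\sim N(0,a(1-a))$. So $I_\alpha$ has root mean square length at most $C_\alpha(1-m_1)^{-1/2}$, which proves the upper bound in (ii).

**Step 2: finitely many giants.** Suppose exactly $q$ of the $m_k$ are positive, and use the sets $S_k$ of A.4. Fix a feasible $\varphi$ and $\delta>0$. Draw independent variables $G\sim N(0,\delta\operatorname{diag}w)$ and $U$ uniform on $[0,1]$. Put

$$X^*=X+(w-w^N)Y+G,\qquad\mathcal C^*=\Big\{u:\ U\le\varphi\Big(\frac{X^*-uw}{\sqrt{1+2\delta}}\Big)\Big\}.$$

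If $w_0>0$, also compute

$$\hat V_0=\frac1N\sum_{\text{cells }c\subset S_0}\Big\{\sum_{i\in c}(e_i-\bar e)\Big\}^2.$$

Report $\mathcal C^*\cup I_\alpha$ if $w_0>0$ and $\hat V_0>(1+\delta/2)w_0$. Otherwise report $\mathcal C^*$.

*Coverage.* The largest cell in $S_0$ has size $o(N)$, so the same-cell kernel on $S_0$ is admissible. Suppose the limiting variance of $X_0$ exceeds $(1+\delta)w_0$. Lemma A.2, with $y=e-\theta\mathbf 1$ and $\hat y=e-\bar e\mathbf 1$, shows that $I_\alpha$ is included with probability tending to one.

In the other case, consider $u=\sqrt N\theta$. The means of the coordinates of $X^*-uw$ sum to zero. Convolution with $G$ turns weak convergence of the centered vector into convergence in total variation, by Scheffé's lemma. Total variation is unchanged by shifts, so the means need not be bounded. After rescaling, the limit has independent coordinates and $v_0\le1$. Constraint (4) gives the required coverage.

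*Length.* In the reference experiment, the laws of $\hat V_0$ and $|I_\alpha|$ are free of $\theta$, and $\hat V_0\to w_0$ in probability. By Cauchy–Schwarz, including $I_\alpha$ adds $o(1)$ to the expected length.

The vector $X^*/\sqrt{1+2\delta}$ is Gaussian with mean proportional to $w$. Its covariance $\Gamma_N$ tends to $\frac{1+\delta}{1+2\delta}\operatorname{diag}w$, so $\Gamma_N\preceq\operatorname{diag}w$ for large $N$. Its density is then at most $(\det\operatorname{diag}w/\det\Gamma_N)^{1/2}$ times the normal density with the same mean and covariance $\operatorname{diag}w$. Therefore

$$\limsup_N\sup_\theta\mathrm E_\theta|\mathcal C^*|\le\sqrt{1+2\delta}\Big(\frac{1+2\delta}{1+\delta}\Big)^{(q+1)/2}\int\mathrm E_{tw,\mathbf 1}\varphi\,dt.$$

The factor can be made independent of $q$. For $k\ge1$, give $G_k$ variance $(2\delta-\delta')w_k$, with $0<\delta'<\delta$. Coverage is unaffected, because (4) allows every $v_k>0$ for $k\ge1$. As $\delta'\to0$, only coordinate zero contributes to the determinant ratio. For small enough $\delta'$, we obtain

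$$\limsup_N\sup_\theta\mathrm E_\theta|\mathcal C^*|\le(1+2\delta)\int\mathrm E_{tw,\mathbf 1}\varphi\,dt.\tag{8}$$

Letting $\delta\to0$ proves $\Pi\le\Lambda_q$.

**Step 3: infinitely many giants.** Fix $\delta$, and take $q$ so large that $\eta=\sum_{k>q}m_k$ is small. Let $S_+$ be the union of $S_1$ and the cells of ranks $q+1,\dots,k_N$. Here $k_N\to\infty$ so slowly that $|S_+|/N\to m_1+\eta$. Let $S_-$ be the union of the cells of rank above $k_N$. These cells have size at most $N/k_N$, and $|S_-|/N\to w_0-\eta$.

Put $\beta=\eta/(m_1+\eta)$ and draw an independent $G'\sim N(0,\beta m_1)$. Run Step 2, with the noise used for (8), on

$$X_1=(1-\beta)X(S_+)-G',\qquad X_0=X(S_-)+\beta X(S_+)+G',$$

leaving $X_2,\dots,X_q$ unchanged. The coordinates still sum to $Y$. In the reference experiment they are Gaussian with covariance tending to $\operatorname{diag}w$. Their mean is $\sqrt N\theta w^N$ for a vector $w^N\to w$ with sum one, and we use this vector in $X^*$. So (8) still holds.

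Apply the variance check to $S_-$, with $w_0-\eta$ in place of $w_0$. If $w_0-\eta=0$, omit the check, since then $\mathrm{Var}X(S_-)\to0$ by C2. In addition, include $I_\alpha$ whenever

$$\big|X(S_+)-|S_+|Y/N\big|>\eta^{-1/16}.$$

In the reference experiment, the extra expected length tends to zero with $\eta$. For coverage there are three cases.

1. If the limiting variance of $X(S_-)$ exceeds $(1+\delta)(w_0-\eta)$, the first check includes $I_\alpha$ with probability tending to one.
2. If the limiting variance of $X(S_+)$ exceeds $\eta^{-1/4}$, the new contrast has limiting standard deviation at least $(1-m_1-\eta)\eta^{-1/8}$. The second check then includes $I_\alpha$ with probability $1-O(\eta^{1/16})-o(1)$.
3. Otherwise, for small $\eta$, the limiting variance of $X_0^*$ is at most
$$(1+\delta)(w_0-\eta)+\beta^2\eta^{-1/4}+\eta+\delta w_0\le(1+2\delta)w_0.$$
Only $X_0^*$ and $X_1^*$ can be correlated in the limit. Their covariance is $O(\eta^{3/4})$ and their variances are at least $\delta\eta$ and $\delta m_1$. Their correlation is thus $O(\eta^{1/4}/\delta)$. The total variation distance to a law covered by (4) therefore vanishes with $\eta$.

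These constants depend only on $m_1$. Asymptotic coverage is thus at least $1-\alpha-\kappa$, where $\kappa\to0$ as $\eta\to0$. Reporting $I_{\alpha/2}$ instead with probability $2\kappa/\alpha$ restores honesty at vanishing cost. Let $q\to\infty$ and then $\delta\to0$. This gives $\Pi\le\sup_q\Lambda_q$, and with A.4 and A.5 completes the proof of Proposition 4. ∎

### A.7 Proof of Proposition 5

*Upper bound.* Take $K$ feasible in (5). In the notation of A.3, with $y=e$, put $k=K\mathbf 1$ and

$$\kappa_i=r_i+\frac1N\sum_{j\sim i}(|k_i|+|k_j|),\qquad N\tilde V=(e-\bar e\mathbf 1)^\top K(e-\bar e\mathbf 1)+\sum_i\kappa_ie_i^2.$$

The quadratic form has expectation

$$(\tau-\theta\mathbf 1)^\top K(\tau-\theta\mathbf 1)+\operatorname{tr}(K\Sigma)-\frac2Nk^\top\Sigma\mathbf 1+\frac{(\mathbf 1^\top K\mathbf 1)(\mathbf 1^\top\Sigma\mathbf 1)}{N^2}.$$

The first and last terms are nonnegative. The third is at least $-\sum_i(\kappa_i-r_i)\sigma_i^2$. Lemma A.1(a) and $\mathrm Ee_i^2\ge\sigma_i^2$ show that $\tilde V$ is conservative.

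Under constant effects, the quadratic form equals

$$\varepsilon^\top K\varepsilon-2\bar\varepsilon\,k^\top\varepsilon+\bar\varepsilon^2\,\mathbf 1^\top K\mathbf 1.$$

The cumulant expansion in Lemma A.1 and the bound $\mathrm Ee_i^4\le3$ give $\|x^\top\varepsilon\|_4\le C|x|$ for every fixed vector $x$. This also holds for random populations, by conditioning on the population and applying Hölder's inequality. So the last two terms have $L^2$ norm at most $C\|K\|_F$.

We also have $\mathrm EF\le C\|K\|_F^2$, $\|K\|_F^2\ge N$ and $\sum_i\kappa_i\le\sum_ir_i+2\Delta\|K\|_F$. Lemma A.1(a,b) and Minkowski's inequality give

$$\|\tilde V-\sigma^2\|_2\le\frac CN\Big(\sum_ir_i+\|K\|_F\Big).\tag{9}$$

Write $1-K_{ij}=|u_i-u_j|^2/2$ for unit vectors $u_i$. Passing through a common neighbor gives $\sum_ir_i\le4D(h)\operatorname{tr}(LK)$. Hence $R_N\le C\rho_N$.

Under (1), use $K_{ij}=\mathbf 1\{d_{ij}\le2h\}$. The first and last terms of the expectation are again nonnegative, and (9) does not need positive semidefiniteness. Now $r_i=0$ and $\|K\|_F^2\le ND(2h)$, which gives risk $O(N^{-1/2})$.

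*Duality.* Relaxing $K_{ii}=1$ to $K_{ii}\ge1$ leaves (5) unchanged. Indeed, projecting the Gram vectors onto the unit ball increases neither their distances nor their absolute inner products.

For $V=\operatorname{diag}(v)$, the infimum of $\operatorname{tr}\{(L-V)K\}+\|K\|_F$ over $K\succeq0$ is zero if $\|(V-L)_+\|_F\le1$, and is $-\infty$ otherwise. Slater's condition holds, so

$$N\rho_N=\max\Big\{\sum_iv_i:\ v\ge0,\ \|(V-L)_+\|_F\le1\Big\}.\tag{10}$$

*Lower bound.* Take a maximizer in (10). It satisfies $v_i\le1+L_{ii}\le D(h)$. Put

$$c=\frac1{4D(h)},\qquad\Sigma_0=I-cV,\qquad T=I-cL,\qquad M=(\Sigma_0-T^2)_+.$$

With independent standard normal vectors $g,g'$, consider two random populations of range $h$:

$$e^{(0)}=\Sigma_0^{1/2}(\chi\circ g),\qquad e^{(1)}=M^{1/2}g'+T(\chi\circ g).$$

In the first, treatment has no effect and $\mathrm Ee_i^4\le3$. Its $\sigma^2$ has mean $1-c\rho_N$ and variance at most $2/N$. In the second, $T\mathbf 1=\mathbf 1$ gives $\sigma^2=|g|^2/N$, which has mean one.

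In both cases $e$ is centered Gaussian and independent of $\mathbf Z$. The covariances are $\Sigma_0$ and $\Sigma_1=\Sigma_0+(T^2-\Sigma_0)_+$. Since $0\preceq cL\preceq I$, we have $T^2-\Sigma_0\preceq c(V-L)$. Monotonicity of eigenvalues then gives $\|\Sigma_1-\Sigma_0\|_F\le c$.

As $\Sigma_0\succeq\frac34I$, the eigenvalues $\lambda_j$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum_j\lambda_j^2\le1/9$. The likelihood ratio therefore has second moment $\prod_j(1-\lambda_j^2)^{-1/2}\le2$ under the first law.

For a conservative estimator with finite risk $R$, Cauchy–Schwarz gives

$$c\rho_N\le\mathrm E^{(1)}\{\tilde V-(1-c\rho_N)\}\le\sqrt2\,\big(R+\sqrt{2/N}\big).$$

Rearranging proves the lower bound. ∎

### A.8 Proof of Proposition 6

Both rates dominate $N^{-1/2}$, so it suffices to bound $\rho_N$.

(i) The kernel $\exp(-d_{ij}^2/b^2)$ gives $\rho_N\le C(b^{-2}+b^{\nu/2}N^{-1/2})$. Take $b=N^{1/(4+\nu)}$.

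On the grid, $L$ dominates the nearest-neighbor Laplacian. The eigenvalues of the latter are $\sum_{l=1}^\nu4\sin^2(\pi j_l/2n)$, with $0\le j_l<n$. Hence $L$ has at most $(1+n\sqrt\lambda)^\nu$ eigenvalues below $\lambda$. For a small constant $c$, the choice $v_i=\lambda=cN^{-2/(4+\nu)}$ is therefore feasible in (10).

(ii) Proposition 2 bounds the objective of (5) at $K^b$, divided by $N$, by $C(b^{-2}+b\log b/\sqrt N)$. This gives the upper bound.

For the lower bound, take an integer $b\asymp(N/\log^2N)^{1/6}$ and a 3-regular expander on $n\asymp b\log^2b$ vertices. Replace every edge by a path of length $b$. The resulting graph has order $b^2\log^2b$ nodes. Use as many copies as fit in $N$ nodes, with the path metric inside each copy. Place distinct copies and leftover nodes at mutual distance $N$.

A ball of radius $s\le b$ has $O(1+s)$ nodes. Within a copy, a ball of radius $tb$ with $t\ge1$ has at most $Cb\min(2^t,n)$ nodes. Considering $t\le\log_2b$ and $t>\log_2b$ separately shows that this is $O(t^2b^2)$. So growth is quadratic.

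Let $f$ be a function on one copy with mean zero over the original vertices. Let $\mathcal E$ be the sum of its squared differences along edges. Cauchy–Schwarz along paths and the expander's spectral gap give

$$\sum_{\rm original}f^2\le Cb\,\mathcal E,\qquad\sum_{\rm all}f^2\le Cb\sum_{\rm original}f^2+Cb^2\mathcal E\le Cb^2\mathcal E.$$

So each copy has spectral gap at least $c/b^2$, for a small constant $c$. Set $v_i=c/b^2$ on the copies and zero elsewhere. Only one eigenvalue per copy contributes to the positive part, so

$$\|(V-L)_+\|_F^2\le\frac{Cc^2N}{b^6\log^2b}\le1$$

when $c$ is small enough. The copies cover at least half the nodes, and (10) gives $\rho_N\ge c/(2b^2)$. ∎

### A.9 Proof of Proposition 7

Fix $v>1$. Consider first the random population $e_i=t/\sqrt N+\chi_ig_i$, where $t\sim N(0,v-1)$. Its data law is $\mathcal G_N(0,v)$. Consider second the population (7) with $\vartheta=0$ and $v_1=v$, chosen so that its data law is within $\delta$ of the first in total variation.

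In both, replace $e_i$ by its sign. The outcomes now lie in $\{\pm1/2\}$. Neither the ranges nor the total variation distance increase.

Write $\operatorname{sign}(x)=\kappa x+r(x)$ with $\kappa=\sqrt{2/\pi}$. For standard normal $G$ and fixed $u$, we have $\mathrm{Var}\,r(G+u)\le4$ and $|\mathrm Er(G+u)|\le|u|^3$. Under either original law, the $e_i$ are independent standard normals plus a common $N(0,O(1/N))$ shift on a subset of the nodes. Hence, for large $N$,

$$\mathrm E\Big\{N^{-1/2}\sum_ir(e_i)\Big\}^2\le5.$$

By Jensen's inequality, the new $\sqrt N\theta$ is within $\sqrt5$ in $L^2$ of $\kappa t$ for the first population, and of zero for the second.

Apply honesty to both. Under the first law, $\sqrt N\mathcal C_N$ meets both $[-A,A]$ and $[\kappa t-A,\kappa t+A]$ with probability at least $1-2\alpha-\delta-10/A^2-o(1)$. On that event its length is at least $\kappa|t|-2A$.

Fix $A$ and $\delta$ so that this probability is bounded away from zero. The lower limit of $\sqrt N\,\mathrm E|\mathcal C_N|$ then tends to infinity with $v$. Given $t$, the first population has no interference and has independent, identically distributed pairs of potential outcomes. So the supremum of $\sqrt N\,\mathrm E|\mathcal C_N|$ over such laws tends to infinity. ∎
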